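# A Short Proof of Consistency for Knowledge-Gradient Optimization with Pairwise Sampling and Correlated Beliefs

Claude

*Autonomous unpublished manuscript*

This note concerns the knowledge-gradient algorithm of Xie, Frazier and Chick, which simulates alternatives singly or in pairs under a correlated normal prior. We give a short, self-contained proof of their theorem that the algorithm learns every mean and eventually identifies the best alternative. The proof uses one elementary lemma. It shows that one column of the limiting posterior covariance matrix is zero and that all of its columns are equal. The argument allows any adaptive sequence of look-ahead sample sizes, and extends to a weaker condition on the decisions that the algorithm considers.

*Key words:* knowledge gradient; consistency; common random numbers

---

We study a sequential method for finding, among finitely many simulated systems, the one with the greatest mean. Xie et al. (2016) proposed a knowledge-gradient (KG) algorithm that may simulate two systems together using common random numbers (CRN). At each stage it examines a set of candidate decisions and takes one with the largest value of information (VOI) per unit cost. Their main theorem says that the algorithm is consistent when the model parameters are known and every decision is a candidate infinitely often. Our purpose is to simplify the proof. All section numbers, lemma numbers and comparisons below refer to the manuscript version of their paper.

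Consistency of KG sampling was proved by Frazier et al. (2008) for independent beliefs and by Frazier et al. (2009) for correlated beliefs. General criteria are given by Frazier and Powell (2011) and, through supermartingales, by Bect et al. (2019). Toscano-Palmerin and Frazier (2018) treat objectives that are sums, and Pearce et al. (2019) treat a different CRN algorithm that reuses seeds. The algorithm considered here has features that these analyses do not directly cover. It observes both members of a pair but values only their difference, and both the candidate set and the set over which the VOI is computed may change with time. The only earlier proof of the theorem known to us is that of Xie et al., which rests on seven lemmas (their Lemmas 2–8).

We shorten it in two places. First, Xie et al. compute the posterior explicitly under repeated sampling of a singleton and of a pair, and then reorder the observations to compare with the actual algorithm (Lemmas 3, 6 and 7). We instead take one limit in the covariance update. Second, they bound the VOI from below using the limiting best alternative, a case distinction, an error sequence and a closed-form normal integral (Lemma 8). We instead add the gains from two opposite outcomes of a sample. This gives a bound for every pair, whichever alternative is best.

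The overall plan comes from Frazier et al. (2008, 2009): repeated decisions lose their value, so a greedy rule drives the value of every candidate to zero. Our lower bound is a quantitative form of an idea in Frazier et al. (2009), that a sample with zero VOI must move all posterior means equally. From Xie et al. we keep the martingale convergence of the means, the monotonicity of the variances, the elementary upper bound in Lemma 1, and the final passage from variances to means. These steps are all derived again here. Beyond linear algebra, we use only normal conditioning, dominated convergence, and the almost sure convergence of $L^2$-bounded martingales (Williams 1991).

The model, the VOI and the allocation rules are defined in §1, §2 and §3. §4 states the theorem and an extension, and §5 concludes. The proofs are in Appendix A.

## 1. Sampling Model and Posterior Updates

There are $k\ge2$ alternatives. Their vector of means has prior distribution $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, and their sampling covariance under CRN is $\Lambda$. Both matrices will be assumed positive definite. We write $v(i)$ and $B(i,j)$ for entries of vectors and matrices, $e_i$ for the $i$th unit vector, and $\|v\|_\infty=\max_i|v(i)|$.

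### 1.1. Decisions and Observations

A *decision* $d$ is a singleton $x$ or a pair $(x,y)$ of distinct alternatives. Let $\Xi$ be the finite set of all decisions. Define

$$H_x=u_x=e_x,\qquad H_{(x,y)}=[e_x,\ e_y],\qquad u_{(x,y)}=e_x-e_y .$$

Given $\theta$ and the past, decision $d$ produces an observation with distribution $\mathcal N(H_d^T\theta,\Lambda_d)$. Here $\Lambda_d=H_d^T\Lambda H_d$, except that a negatively correlated pair is simulated independently, so that the off-diagonal entries of its $\Lambda_d$ are zero. In either case $\Lambda_d$ is positive definite.

### 1.2. Posterior Distribution

Let $d_n$ be the decision made at time $n=0,1,\ldots$. It may depend on the first $n$ observations and on auxiliary randomization that is independent of $\theta$ and of the simulation noise. Given this information, $\theta$ is normal with mean $\mu_n$ and covariance $\Sigma_n$. Normal conditioning (Rasmussen and Williams 2006, App. A) gives

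$$\Sigma_{n+1}=\Sigma_n-\Sigma_nH_d\left(H_d^T\Sigma_nH_d+\Lambda_d\right)^{-1}H_d^T\Sigma_n,\qquad d=d_n. \tag{1}$$

Probabilities refer to the joint law of $\theta$, the observations and the randomization.

## 2. Value of Information

At time $n$ the algorithm selects a look-ahead sample size $\beta_n\ge1$ and, for each decision $d$, a nonempty *implementation set* $A_n(d)\subseteq\{1,\ldots,k\}$. It values $d$ as though $u_d^T\theta$ were to be observed $\beta_n$ times with noise, after which an alternative would be selected from $A_n(d)$.

Let $P(d)>0$ be the noise variance of one such observation. This is $\Lambda_d$ for a singleton and $(1,-1)\Lambda_d(1,-1)^T$ for a pair. Put

$$Q_n(d)=u_d^T\Sigma_nu_d,\qquad \widetilde\sigma_n(d)=\frac{\Sigma_nu_d}{\sqrt{Q_n(d)+P(d)/\beta_n}}. \tag{2}$$

With $Z$ standard normal, the VOI in equations (11)–(14) of Xie et al. is

$$V_n(d)=h_{A_n(d)}\big(\mu_n,\widetilde\sigma_n(d)\big),\qquad h_A(a,b)=\mathbb E\Big[\max_{i\in A}\{a(i)+b(i)Z\}\Big]-\max_{i\in A}a(i). \tag{3}$$

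The following bounds do not depend on which other alternatives lie in $A$.

**LEMMA 1.** *Suppose that $\|a\|_\infty\le M$, that $x,y\in A$, and that $b(x)-b(y)\ge s\ge0$. Then*

$$\mathbb E\big[(sZ-4M)^+\big]\ \le\ h_A(a,b)\ \le\ \|b\|_\infty .$$

*The left side is strictly positive when $s>0$.*

## 3. Allocation Rules

Each decision has a fixed cost $c(d)>0$. By a *KG rule* we mean a rule that forms a nonempty candidate set $\Xi_n\subseteq\Xi$ at each time and chooses

$$d_n\in\arg\max_{d\in\Xi_n}\frac{V_n(d)}{\beta_n\,c(d)}, \tag{4}$$

where $A_n(d)$ contains both $x$ and $y$ whenever $d=(x,y)$. The choices of $\Xi_n$, $\beta_n$ and $A_n$, and the breaking of ties, may use all information available at time $n$.

The $\mathrm{KG}^2_\beta$ *rules* of Xie et al. are the KG rules in which every $\Xi_n$ contains a singleton and a pair. They include the idealized and accelerated versions. The $\mathrm{KG}_\beta$ *rules* are those in which $\Xi_n$ contains only singletons.

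## 4. Convergence Properties

The hypotheses and conclusions of the main theorem are those of Xie et al. (2016, §5).

**ASSUMPTION 1.** The algorithm uses the true, fixed values of $\mu_0$, $\Sigma_0$ and $\Lambda$.

**ASSUMPTION 2.** Both covariance matrices, $\Sigma_0$ and $\Lambda$, are positive definite.

**CONDITION 1.** Almost surely, every $d\in\Xi$ belongs to $\Xi_n$ for infinitely many $n$.

**THEOREM 1 (Xie, Frazier and Chick).** *Under Assumptions 1 and 2, every $\mathrm{KG}^2_\beta$ rule that satisfies Condition 1 has the following properties.*

*(a) For every $x$, $\Sigma_n(x,x)\to0$ almost surely.*

*(b) For every $x$, $\mu_n(x)\to\theta(x)$ almost surely and in $L^2$.*

*(c) Almost surely, $\theta$ has a unique maximizer, and $\arg\max_x\mu_n(x)=\arg\max_x\theta(x)$ for all large $n$.*

The original proof is written for a constant $\beta$. Ours allows $\beta_n$ to be adaptive and unbounded.

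A short additional argument, not needed for Theorem 1, shows that one recurring candidate for each alternative suffices.

**CONDITION 2.** Almost surely, for every alternative $x$ there are infinitely many $n$ at which some $d\in\Xi_n$ involves $x$ and satisfies $x\in A_n(d)$ and $|A_n(d)|\ge2$.

**THEOREM 2.** *Under Assumptions 1 and 2, conclusions (a)–(c) hold for every KG rule that satisfies Condition 2. Moreover, under any rule, $\Sigma_n(x,x)\to0$ only if $x$ is sampled infinitely often.*

Condition 1 implies Condition 2, so under either one every alternative is sampled infinitely often, almost surely. Theorem 2 also applies to $\mathrm{KG}_\beta$ rules with restricted candidate and implementation sets. If $A_n(d)$ always contains the alternatives in $d$ and has at least two elements, the last assertion shows that Condition 2 is also necessary for (a).

## 5. Conclusions

Consistency of KG sampling with pairs follows from two facts about the limiting posterior covariance. A decision that is *chosen* infinitely often makes its columns zero. A pair that is *considered* infinitely often makes its two columns equal. Neither fact requires solving the covariance recursion, evaluating the VOI, or tracking the best alternative. Like the original theorem, these results assume known parameters and do not cover empirical Bayes estimation.

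## Appendix

### A. Mathematical Proofs

**Proof of Lemma 1.** Let $g(z)=\max_{i\in A}\{a(i)+b(i)z\}-\max_{i\in A}a(i)$, so that $h_A(a,b)=\mathbb E\,g(Z)$. The upper bound follows from $g(z)\le\|b\|_\infty|z|$ and $\mathbb E|Z|\le1$.

Now let $z\ge0$. Using a maximizer of $a$ over $A$ in both $g(z)$ and $g(-z)$ shows that $g(z)+g(-z)\ge0$. Using $x$ in the first and $y$ in the second shows that $g(z)+g(-z)\ge sz-4M$. With $\varphi$ the standard normal density,

$$h_A(a,b)=\int_0^\infty[g(z)+g(-z)]\,\varphi(z)\,dz\ \ge\ \mathbb E\big[(sZ-4M)^+\big].$$

If $s>0$, this is positive because $\mathbb P(Z>4M/s)>0$. □

**Proof of Theorem 1.** The posterior means are conditional expectations of $\theta$, so they form an $L^2$-bounded martingale and converge almost surely. Fix a sample path on which they converge and the event in Condition 1 occurs, and let $M=\sup_n\|\mu_n\|_\infty<\infty$.

By (1), $v^T\Sigma_nv$ is nonincreasing and nonnegative for every $v$. By polarization, $\Sigma_n$ therefore has a limit $\Sigma_\infty$, and both $\Sigma_\infty$ and $D_n=\Sigma_n-\Sigma_\infty$ are positive semidefinite.

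*Step 1: Some column of $\Sigma_\infty$ is zero, and the VOI of the candidates tends to zero.* Let $d$ be a decision that is chosen infinitely often. Letting $n\to\infty$ in (1) along the times when $d_n=d$ gives

$$\Sigma_\infty H_d\left(H_d^T\Sigma_\infty H_d+\Lambda_d\right)^{-1}H_d^T\Sigma_\infty=0 .$$

The middle factor is positive definite, so

$$\Sigma_\infty H_d=0. \tag{5}$$

In particular $\Sigma_nu_d=D_nu_d$. The Cauchy–Schwarz inequality for $D_n$ then gives, for each $i$,

$$(e_i^T\Sigma_nu_d)^2=(e_i^TD_nu_d)^2\le D_n(i,i)\,u_d^TD_nu_d=D_n(i,i)\,Q_n(d).$$

By (2) and Lemma 1, $V_n(d)\le\max_i\sqrt{D_n(i,i)}\to0$. Since $\Xi$ is finite, from some time on every $d_n$ is a decision that is chosen infinitely often. Hence $V_n(d_n)\to0$. In (4) the factor $\beta_n$ is common to all candidates and the costs take finitely many positive values, so

$$\max_{d\in\Xi_n}V_n(d)\to0. \tag{6}$$

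*Step 2: All columns of $\Sigma_\infty$ are equal.* Let $d=(x,y)$ be any pair. For every $n$, entry $x$ of $\widetilde\sigma_n(d)$ exceeds entry $y$ by

$$\frac{Q_n(d)}{\sqrt{Q_n(d)+P(d)/\beta_n}}\ \ge\ s:=\frac{u_d^T\Sigma_\infty u_d}{\sqrt{Q_0(d)+P(d)}} .$$

Lemma 1 gives $V_n(d)\ge\mathbb E[(sZ-4M)^+]$ for every $n$, where the expectation is over $Z$ alone. Since $d\in\Xi_n$ infinitely often, (6) forces $s=0$. As $\Sigma_\infty$ is positive semidefinite, it follows that $\Sigma_\infty u_d=0$, that is, $\Sigma_\infty e_x=\Sigma_\infty e_y$. One column is zero by (5), so $\Sigma_\infty=0$. This proves (a).

*Step 3: The means and their maximizer converge.* Since $0\le\Sigma_n(x,x)\le\Sigma_0(x,x)$, dominated convergence gives

$$\mathbb E\big[(\mu_n(x)-\theta(x))^2\big]=\mathbb E\big[\Sigma_n(x,x)\big]\to0 .$$

The almost sure limit of $\mu_n(x)$ must equal its $L^2$ limit, which proves (b). For $x\ne y$, the difference $\theta(x)-\theta(y)$ is normal with positive variance, so the entries of $\theta$ are almost surely distinct. By (b), the entries of $\mu_n$ are eventually in the same strict order, which proves (c). □

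**Proof of Theorem 2.** In terms of precision matrices, (1) reads $\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+H_d\Lambda_d^{-1}H_d^T$ with $d=d_n$. If $x$ is sampled only finitely often, then $e_x^T\Sigma_n^{-1}e_x$ is eventually equal to a constant $K\in(0,\infty)$. The Cauchy–Schwarz inequality gives $v(x)^2\le(v^T\Sigma_nv)(e_x^T\Sigma_n^{-1}e_x)$, and therefore

$$v^T\Sigma_\infty v\ \ge\ v(x)^2/K\qquad\text{for all }v\in\mathbb R^k. \tag{7}$$

Taking $v=e_x$ proves the last assertion. (For independent noise, that assertion appears in Cakmak et al. 2022, Lemma 6.3.)

Step 1 did not use Condition 1, so (5) and (6) hold for every KG rule. Fix a path on which $\mu_n$ converges and the event in Condition 2 occurs, and suppose that $\Sigma_\infty\ne0$. Choose $x$ to maximize $\Sigma_\infty(x,x)$. This maximum is positive, so by (5) $x$ is sampled only finitely often, and (7) applies.

By Condition 2 and finiteness, there are a decision $d$ involving $x$ and an alternative $y\ne x$ such that $d\in\Xi_n$ and $x,y\in A_n(d)$ for infinitely many $n$. If $d$ is a pair, take $y$ to be its other member. Put $v=e_x-e_y$. If $d$ is a pair, then $|v^T\Sigma_\infty u_d|=v^T\Sigma_\infty v\ge1/K$. If $d=x$, then the choice of $x$ gives

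$$v^T\Sigma_\infty u_d=\Sigma_\infty(x,x)-\Sigma_\infty(x,y)\ \ge\ \tfrac12\,v^T\Sigma_\infty v\ \ge\ \frac1{2K}.$$

The denominator in (2) is at most $\sqrt{Q_0(d)+P(d)}$. In both cases, then, entries $x$ and $y$ of $\widetilde\sigma_n(d)$ differ in absolute value by at least a fixed $s>0$ for all large $n$. Lemma 1 now contradicts (6). Hence $\Sigma_\infty=0$ almost surely, and Step 3 gives (b) and (c). □
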